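\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\la}{\lambda}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Sph}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ca}{$\boldsymbol{(\mathrm{C_1})}$}
\newcommand{\Cb}{$\boldsymbol{(\mathrm{C_2})}$}
\newcommand{\Cc}{$\boldsymbol{(\mathrm{C_2'})}$}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
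\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoreme}{Th\'eor\`eme}

\title{Global exact controllability of a \textsc{1d} Schr\"odinger equation with a polarizability term and a rough dipole moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a particle in an interval, driven by one scalar field through a dipole term and a polarizability term. The potential $V$ is only square integrable and the dipole moment is only bounded. We assume that the polarizability moment is in $H^3$ with a nonzero derivative at an endpoint, and that the three coefficients are not all symmetric about the midpoint. We prove global exact controllability, in large time, in the domain of $|-\partial_{xx}^2+V|^{3/2}$. When both moments are in $H^3$, we obtain a necessary and sufficient condition for this property. The proof rests on an averaging result without loss of derivatives and on two iteration schemes.

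\begin{center}{\bf R\'esum\'e}\end{center}
\noindent
Nous \'etudions une particule dans un intervalle, pilot\'ee par un champ scalaire. Le potentiel $V$ est seulement de carr\'e int\'egrable et le moment dipolaire seulement born\'e. Si le moment de polarisabilit\'e est dans $H^3$, de d\'eriv\'ee non nulle en une extr\'emit\'e, et si les trois coefficients ne sont pas tous sym\'etriques, nous obtenons la contr\^olabilit\'e exacte globale, en temps grand, dans le domaine de $|-\partial_{xx}^2+V|^{3/2}$.
\end{abstract}

\section*{Version fran\c{c}aise abr\'eg\'ee}

Cette note porte sur le syst\`eme
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&i\partial_t\psi=\big(-\partial^2_{xx}+V(x)-u(t)\mu_1(x)-u(t)^2\mu_2(x)\big)\psi,\quad (t,x)\in(0,T)\times(0,1),\\
&\psi(t,0)=\psi(t,1)=0,\qquad \psi(0,\cdot)=\psi_0 .
\end{aligned}
\right.
\end{equation}
Morancey et Nersesyan \cite{MN14} ont \'etabli sa contr\^olabilit\'e exacte globale dans $H^6_{(V)}$ pour $V,\mu_1\in H^6$ et $\mu_2$ g\'en\'erique dans $H^6$. Nous supprimons l'hypoth\`ese de d\'erivabilit\'e sur $V$ et $\mu_1$, nous explicitons la condition sur $\mu_2$ et nous agrandissons l'espace des \'etats.

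\begin{theoreme}
Soient $V\in L^2$, $\mu_1\in L^\infty$ et $\mu_2\in H^3$ des fonctions r\'eelles, non toutes invariantes par $x\mapsto1-x$, avec $(\mu_2'(0),\mu_2'(1))\ne(0,0)$. Deux \'etats quelconques de $H^3_{(V)}$, unitaires dans $L^2$, peuvent \^etre reli\'es en temps fini par un contr\^ole $u\in L^4$.
\end{theoreme}

Un champ rapidement oscillant d\'ecouple approximativement $u$ et $u^2$. Les erreurs commises sont corrig\'ees sur une infinit\'e d'intervalles de longueur totale finie.

\section{Introduction}

We study system \eqref{sys} with a real control $u$ and real coefficients: a potential $V\in L^2$, a dipole moment $\mu_1\in L^\infty$ and a polarizability moment $\mu_2\in L^\infty$. For $u\in L^2(0,T)$ it has a unique mild solution in $C([0,T],L^2)$. This solution depends continuously on $u$ and preserves the unit sphere $\Sph$ of $L^2((0,1),\C)$. The system is time reversible: if $u$ steers $\psi_0$ to $\psi_1$, then $u(T-\cdot)$ steers $\overline{\psi_1}$ to $\overline{\psi_0}$.

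For a real $W\in L^2$, let $A_W=-\partial^2_{xx}+W$ with domain $H^2\cap H^1_0$. Let $\la_{1,W}<\la_{2,W}<\dots$ be its eigenvalues and $\ph_{k,W}$ its real normalized eigenfunctions, with $\ph_{k,W}'(0)>0$. The space $H^s_{(W)}=D(|A_W|^{s/2})$ carries the norm $\|\psi\|_s=(\sum_k k^{2s}|\lag\psi,\ph_{k,W}\rag|^2)^{1/2}$. We call $f$ \emph{even} if $f(x)=f(1-x)$, and we set
\[
\BB:=\{\mu\in H^3((0,1),\R)\,;\ (\mu'(0),\mu'(1))\neq(0,0)\}.
\]
Our hypotheses are the following.
\begin{itemize}
\item[\Ca] At least one of $V,\mu_1,\mu_2$ is not even.
\item[\Cb] $\mu_2\in\BB$.
\item[\Cc] Some real linear combination of $\mu_1$ and $\mu_2$ belongs to $\BB$.
\end{itemize}
Condition \Ca\ is necessary for controllability, since otherwise even states remain even.

\begin{theorem}\label{main}
Let $V\in L^2$ and $\mu_1\in L^\infty$, and assume \Ca\ and \Cb. For any $\psi_0,\psi_f\in\Sph\cap H^3_{(V)}$, there are $T>0$ and $u\in L^4((0,T),\R)$ steering \eqref{sys} from $\psi_0$ to $\psi_f$.
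\end{theorem}

For smoother states, the field can be arbitrarily weak, and either moment may be the rough one.

\begin{theorem}\label{main2}
Let $V\in L^2$ and $\mu_1,\mu_2\in L^\infty$ satisfy \Ca\ and \Cc. For any $\psi_0,\psi_f\in\Sph\cap H^5_{(V)}$ and $\delta>0$, there are $T>0$ and a control with $\|u\|_{L^\infty(0,T)}\le\delta$ steering \eqref{sys} from $\psi_0$ to $\psi_f$. If $\mu_1,\mu_2\in H^3$, one can moreover take $u\in H^1_0((0,T),\R)$.
\end{theorem}

\begin{corollary}\label{cor}
Let $V\in L^2$ and $\mu_1,\mu_2\in H^3$. Any two states of $\Sph\cap H^3_{(V)}$ can be joined in finite time by an $L^2$ control if and only if \Ca\ holds and at least one of $\mu_1,\mu_2$ belongs to $\BB$.
\end{corollary}

Morancey and Nersesyan \cite{MN14} proved global exact controllability in $H^6_{(V)}$, with $H^1_0$ controls, for $V,\mu_1\in H^6$ and $\mu_2$ in a residual subset of $H^6$ depending on $V$ and $\mu_1$. Theorem~\ref{main2} contains their result, because the non-even elements of $\BB\cap H^6$ form an open dense subset of $H^6$. As examples, Theorem~\ref{main} applies to $\mu_2(x)=x^2$ with every $V\in L^2$ and every bounded $\mu_1$. Theorem~\ref{main2} applies to $\mu_1(x)=x$ with every $V\in L^2$ and every bounded $\mu_2$.

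The space in Theorem~\ref{main} cannot be enlarged in general: if $\mu_1\in H^3$, then $L^4$ controls leave $H^3_{(V)}$ invariant (see Section~\ref{s:spec}). When a moment is rough, we make no claim on the regularity of the trajectory at intermediate times. As in \cite{MN14}, the time $T$ depends on the states and is not estimated.

\medskip
\textit{Review of previous results.} For the bilinear model ($\mu_2=0$), Beauchard and Laurent \cite{BL} obtained local exact controllability in $H^3_{(0)}$ from a smoothing estimate and a lower bound on the coefficients $\lag\mu_1\ph_{1,0},\ph_{k,0}\rag$. Global results under coupling or genericity assumptions are given in \cite{N10,MN15,Duca}. Singular control potentials lead to exact controllability in larger spaces. This was shown locally by Boussa\"id and Duca \cite{BD}. It was shown in small time, on the circle and with five controls, by Buffe, Duca and Robert \cite{BDR} for a class of states, and by Nersesyan \cite{N26} for all normalized $H^2$ states. In these works the singular potentials must satisfy lower bounds on their coupling coefficients. Here the rough coefficient is arbitrary.

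For the polarizability model, the idea of decoupling $u$ from $u^2$ by fast oscillations comes from Coron, Grigoriu, Lefter and Turinici \cite{CGLT}. Morancey \cite{M13} carried it to infinite dimension, with an averaging result in $H^2$ for $H^4$ data. Boussa\"id, Caponigro and Chambrion \cite{BCC14} proved approximate controllability, including for irregular moments. To our knowledge, \cite{MN14} is the only earlier global exact result for this model. It observes that the linearized system is controllable in $H^3_{(V)}$, and that the quadratic term prevents its method from reaching this space. From \cite{MN14,MN15} we take the shift of the field by a constant, and the general plan of combining approximate control, local control and time reversal.

\medskip
\textit{Structure of the article.} Section~\ref{s:spec} collects spectral facts. In Section~\ref{s:av} we show that a rough oscillating potential averages out in high Sobolev norms, without loss of derivatives, along suitable frequencies. Sections~\ref{s:app} and~\ref{s:loc} treat an auxiliary system with $H^3$ moments. Section~\ref{s:reg} deals with a difficulty specific to $H^3_{(V)}$: the moment method produces unbounded controls of both signs, whereas $u^2\geq0$. The main results are proved in Section~\ref{s:glob}.

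\section{Spectral preliminaries}\label{s:spec}

When $W$ is fixed we omit it from the notation, and we write $\mu_{jk}=\lag\mu\ph_j,\ph_k\rag$. We set $\widehat f(\omega)=\int f(t)e^{i\omega t}\md t$. We use the following known facts.

\begin{itemize}
\item[(F1)] \cite[Chapters 2 and 3]{PT} For $W\in L^2$, one has $\la_k=\pi^2k^2+\int_0^1W+o(1)$ and, uniformly in $x$, $\ph_k'(x)=\sqrt2\pi k\cos(k\pi x)+O(1)$. Moreover, $W$ is even if and only if $|\ph_k'(0)|=|\ph_k'(1)|$ for all $k$.

\item[(F2)] (Ingham, Beurling; see \cite{KL}.) Let the points of $\Lambda\subset\R$ be at mutual distance at least $\gamma>0$, and let $I$ be a bounded interval. The map $f\mapsto\widehat f|_\Lambda$ is bounded from $L^2(I)$ to $\ell^2(\Lambda)$. If $\gamma|I|\ge4\pi$, its norm is at most $C|I|^{1/2}$ and it has a right inverse of norm at most $C|I|^{-1/2}$, with $C$ absolute. If $\sup_x\#(\Lambda\cap[x,x+r])=o(r)$ as $r\to\infty$, it is onto for every $I$.

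\item[(F3)] \cite{BDM} If the spectra of two self-adjoint operators $A,A'$ are at distance at least $\gamma>0$, then for bounded $F$ the equation $AX-XA'=F$ has a unique bounded solution, and $\|X\|\le C\gamma^{-1}\|F\|$. It is $X=\gamma^{-1}\int f(t)e^{itA/\gamma}Fe^{-itA'/\gamma}\md t$, where $f\in L^1(\R)$ satisfies $\widehat f(\omega)=1/\omega$ for $|\omega|\ge1$.

\item[(F4)] (Erd\H{o}s; see \cite{Ford}.) The number of distinct products $mn$ with $1\le m,n\le N$ is $o(N^2)$.
\end{itemize}
In (F2), if $\Lambda=-\Lambda$ and the data satisfy $d(-\omega)=\overline{d(\omega)}$, then the real part of a solution is again a solution.

The next lemma is a form of the integration by parts of \cite{BL}. For $p\in\{0,1\}$, let
\[
h_p=\sum_{k\equiv p\ (\mathrm{mod}\ 2)}k^{-3}\ph_k,\qquad
\beta_p(\psi)=\frac{2\sqrt2}{\pi^3}\big((-1)^p\mu'(1)\psi'(1)-\mu'(0)\psi'(0)\big).
\]

\begin{lemma}\label{l:dec}
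Let $W\in L^2$ and $\mu\in H^3$. For $\psi\in H^2_{(W)}$,
\[
\mu\psi=\beta_0(\psi)h_0+\beta_1(\psi)h_1+\MM\psi+\MM'\psi,
\]
where $\MM$ is bounded on $H^s_{(W)}$ for $s=2,3,4$, and $\MM'$ is bounded from $H^2_{(W)}$ to $H^3_{(W)}$.
\end{lemma}

\begin{proof}
Choose $c$ with $\tilde A=A+c\ge1$ and set $\MM=\tilde A^{-1}\mu\tilde A$. It has the stated property, since $\mu$ is bounded on $L^2$, $H^1_0$ and $H^2\cap H^1_0$. We have $\mu\psi-\MM\psi=\tilde A^{-1}f$, where $f=-2\mu'\psi'-\mu''\psi$ and $\|f\|_{H^1}\le C\|\psi\|_2$. Let $\ell$ be the affine function with $f-\ell\in H^1_0$. Then $\|\tilde A^{-1}(f-\ell)\|_3\le C\|\psi\|_2$, and
\[
\la_k\lag\ell,\ph_k\rag=f(0)\ph_k'(0)-f(1)\ph_k'(1)+\lag W\ell,\ph_k\rag.
\]
By (F1), $\lag\tilde A^{-1}\ell,\ph_k\rag=k^{-3}\beta_p(\psi)+O(k^{-4}\|\psi\|_2)$ for $k\equiv p$.
\end{proof}

In particular, a function $\mu\in H^3\setminus\BB$ is bounded on $H^3_{(W)}$. For any $\mu\in H^3$, the lemma and (F2) give the smoothing estimate of \cite{BL}:
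\begin{equation}\label{smooth}
\sup_{t\le T}\Big\|\int_0^t v(s)e^{isA}\mu\psi(s)\,\md s\Big\|_3\le C_T\|v\|_{L^2}\sup_{s\le T}\|\psi(s)\|_3 .
\end{equation}
By the contraction principle, for $\mu,\nu\in H^3$ and $v_1,v_2\in L^2(0,T)$, the equation $i\dot\psi=(A-v_1\mu-v_2\nu)\psi$ is then well posed in $C([0,T],H^3_{(W)})$, with smooth dependence on the data.

We call $W$ \emph{admissible} if it is not even and $\la_{j,W}-\int_0^1W\notin\pi^2\Z$ for every $j\ge1$.

\begin{lemma}\label{l:adm}
Let $W_0\in L^2$ and $\mu_1,\mu_2\in L^\infty$ be not all even, with $\mu_1,\mu_2$ not both constant. Then $W_a=W_0-a\mu_1-a^2\mu_2$ is admissible for all but countably many $a\in\R$.
\end{lemma}

\begin{proof}
The function $W_a$ is even for at most two values of $a$. The eigenvalues are simple, so $g_j(a)=\la_{j,W_a}-\int W_a$ is real analytic. Let $p\in\{1,2\}$ be the largest index for which $\mu_p$ is not constant. Then $\tilde\mu=\mu_p-\int\mu_p$ exceeds some $2c>0$ on a set of positive measure. By density, there is a $j$-dimensional subspace of $H^1_0$ on which $\lag\tilde\mu\psi,\psi\rag\ge c\|\psi\|_{L^2}^2$. The min-max principle gives $g_j(a)\to-\infty$ as $a\to+\infty$. So $g_j$ is not constant, and $g_j^{-1}(\pi^2\Z)$ is countable.
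\end{proof}

As in \cite{BCCS}, we consider a graph of non-resonant transitions. We write $j\sim k$ if $j\ne k$, $\mu_{jk}\neq0$, and the equality $\la_k-\la_j=\la_p-\la_q$ holds only for $(p,q)=(k,j)$.

\begin{lemma}\label{l:graph}
Let $W$ be admissible and $\mu\in\BB$. There are $j_0\geq 1$ and $c>0$ such that
\begin{equation}\label{coupl}
j_0\sim k\quad\text{and}\quad c\le k^3|\mu_{j_0k}|\le c^{-1}\qquad\text{for all large }k.
\end{equation}
For all large $N$, the graph induced on $\{1,\dots,N\}$ is connected and contains a triangle.
\end{lemma}

\begin{proof}
Fix $j$, and suppose that $\la_k-\la_j=\la_p-\la_q$ with $(p,q)\ne(k,j)$ for a sequence of $k\to\infty$. If $q$ is bounded along a subsequence, so is $\la_k-\la_p$. This forces $p=k$ and then $q=j$, which is excluded. Hence $p>q\to\infty$, and (F1) gives $\la_j-\int W=\pi^2(k^2-p^2+q^2)+o(1)$. This contradicts admissibility. So the non-resonance condition holds for all large $k$.

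By Lemma~\ref{l:dec}, $k^3\mu_{jk}\to\beta_p(\ph_j)$ as $k\to\infty$ with $k\equiv p$. Since $\ph_j'(0)\ph_j'(1)\ne0$ and $\mu\in\BB$, one of these two limits is nonzero. Thus every $j$ is adjacent to all large $k$ of some parity.

Suppose that $\beta_0(\ph_j)\beta_1(\ph_j)=0$ for all $j$, that is, $|\mu'(0)\ph_j'(0)|=|\mu'(1)\ph_j'(1)|$. Letting $j\to\infty$ gives $|\mu'(0)|=|\mu'(1)|\neq0$. Then $W$ is even by (F1), a contradiction. So there is $j_0$ satisfying \eqref{coupl}. Each of the finitely many remaining vertices has a common neighbour with $j_0$, which gives connectedness. A neighbour of $j_0$ also has a common neighbour with $j_0$, which gives a triangle.
\end{proof}

\section{Averaging of rapidly oscillating fields}\label{s:av}

Let $W_\pm\in L^2$ and $A_\pm=A_{W_\pm}$. A \emph{smooth path} from $W_-$ to $W_+$ is a real potential $W_-+B(t)$, where $B\in C^\infty([0,T],L^\infty)$ vanishes near $t=0$ and equals $W_+-W_-$ near $t=T$. Let $U(t,s)$ be its propagator and $U=U(T,0)$. In this section, $\|\cdot\|$ is the norm of $\LL(L^2)$, and $\LL_s=\LL(H^s_{(W_-)},H^s_{(W_+)})$.

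For a family $X(t)$ of bounded operators, we define, as a form on $H^2\cap H^1_0$,
\[
\EE_BX=i\dot X-(A_-+B)X+XA_- .
\]
The family $Z(t)=U(t,0)e^{itA_-}$ solves $\EE_BZ=0$ and equals $\Id$ near $0$. If $F\in C^\infty([0,T],\LL(L^2))$ vanishes near $0$, the solution of $\EE_BX=F$, $X(0)=0$ is
\[
X(t)=-i\int_0^tU(t,s)F(s)e^{i(t-s)A_-}\md s .
\]
Both $X$ and $Z$ are smooth in $t$, as one sees by taking difference quotients in these equations. Differentiating the equation and applying the same formula, we get
\begin{equation}\label{der}
\|X^{(m)}(t)\|\le\int_0^t\Big(\|F^{(m)}\|+\sum_{p=1}^m\binom mp\|B^{(p)}\|\,\|X^{(m-p)}\|\Big)\md s,\qquad m\ge0.
\end{equation}
For $m\geq1$, this also holds for $Z$ with $F=0$. Below, $J$ and $K$ range over $\{1,2,4,\dots\}$, and $P^\pm_J$ is the spectral projection of $A_\pm$ on the modes $J\le j<2J$.

\begin{lemma}\label{l:block}
There are constants $D\geq 2$, $C$ and $C_m$, depending only on $W_\pm$ and $m$, such that the following holds for $1\le s\le6$.
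\begin{itemize}
\item[(i)] If $X$ is smooth and $\EE_BX=0$ near $T$, then $\|P_K^+X(T)P_J^-\|\le C_mK^{-2m}\|X^{(m)}(T)\|$ for $K\ge DJ$.
\item[(ii)] If $Y\in\LL(L^2)$ satisfies $\|P_K^+YP_J^-\|\le\kappa(J/K)^7$ for $K\ge DJ$, then $\|Y\|_{\LL_s}\le C(\|Y\|+\kappa)$.
\item[(iii)] $U$ is an isomorphism from $H^s_{(W_-)}$ onto $H^s_{(W_+)}$. Its norm is bounded in terms of $W_\pm$ and $\int_0^T\|B^{(p)}\|\md t$, $1\le p\le4$, only.
\end{itemize}
\end{lemma}

\begin{proof}
Near $T$ we have $iX^{(m+1)}=A_+X^{(m)}-X^{(m)}A_-$. If $D$ is large and $K\ge DJ$, the eigenvalues in the two blocks are at distance at least $K^2$. Applying (F3) $m$ times gives (i). Assertion (ii) is the Schur test for the matrix $(K/J)^s\|P^+_KYP^-_J\|$. The bound in (iii) follows from \eqref{der}, from (i) with $X=Z$ and $m=4$, and from (ii). Finally, $U^{-1}$ is the complex conjugate of the propagator of the reversed path.
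\end{proof}

Normal forms for fast non-resonant driving are a known tool for smooth potentials; see, e.g., \cite{FM}. In the next result the oscillating potential has no regularity in $x$.

\begin{proposition}\label{p:av}
Let $W_-+B$ be a smooth path and let $b_1,b_2\in C_c^\infty((0,T),L^\infty)$ be real. Let $U_\omega$ be the propagator from $0$ to $T$ associated with
\[
B_\omega(t)=B(t)+b_1(t)\cos\omega t+b_2(t)\cos2\omega t .
\]
There is a sequence $\omega_n\to\infty$ such that, for $1\le s\le5$, $U_{\omega_n}\to U$ strongly in $\LL_s$ and
\begin{equation}\label{opnorm}
\limsup_{n\to\infty}\|U_{\omega_n}-U\|_{\LL_s}\le C_*\int_0^T(\|b_1\|_{L^\infty}+\|b_2\|_{L^\infty})\,\md t,
\end{equation}
where $C_*$ depends only on $W_\pm$.
\end{proposition}

\begin{proof}
\textit{First step: choice of the frequency.} Write $\la_k=\la_{k,W_-}$. We claim that for each $R\ge1$ there are arbitrarily large $\omega$ such that, with $M=R\sqrt\omega$,
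\begin{equation}\label{dioph}
|\la_k-\la_j+l\omega|\ge R(M/j)^{1/2}\qquad\text{for } j\le M,\ k\ge1,\ 0<|l|\le56 .
\end{equation}
We look for $\omega$ in $[\Omega,2\Omega]$. In this step, constants may depend on $R$. If \eqref{dioph} fails for $(j,k,l)$, then $j,k\le C\sqrt\Omega$, and $l\omega$ is within $C(\sqrt\Omega/j)^{1/2}$ of $\la_j-\la_k$. For $\eps\in(0,1)$, the triples with $j\le\eps\sqrt\Omega$ exclude a set of measure at most
\[
C\sqrt\Omega\sum_{j\le\eps\sqrt\Omega}(\sqrt\Omega/j)^{1/2}\le C\sqrt\eps\,\Omega .
\]
We fix $\eps$ so that this is less than $\Omega/2$. For the other triples, (F1) shows that $l\omega$ is within $C\eps^{-1/2}$ of $\pi^2(j-k)(j+k)$. By (F4), this product takes $o(\Omega)$ values, so these triples exclude a set of measure $o(\Omega)$. This proves the claim.

From now on, $\omega\geq1$ satisfies \eqref{dioph}, and constants do not depend on $R,\omega,J,K$.

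\medskip
\textit{Second step: normal form on one block.} Assume $2J\le M$, and set $P=P_J^-$ and $\gamma=R(M/2J)^{1/2}\ge1$. We write $F=\OO(\gamma^{-n})$ if $\sup_t\|F^{(m)}\|\le C_{m,n}\gamma^{-n}$ for all $m\geq 0$. For $0\le n\le28$, we construct $X_n$ such that $X_n(0)=P$, $X_n-ZP=\OO(\gamma^{-1})$ near $T$, and
\[
\EE_{B_\omega}X_n=\sum_{0<|l|\le2n+2}e^{il\omega t}F_l,\qquad F_l=F_lP=\OO(\gamma^{-n}),
\]
where the $F_l$ are supported in $\operatorname{supp}b_1\cup\operatorname{supp}b_2$.

We take $X_0=ZP$. Let $n\le27$. By \eqref{dioph} and (F3), there are solutions $G_l=G_lP=\OO(\gamma^{-n-1})$ of
\[
A_-G_l-G_lA_-+l\omega G_l=F_l,
\]
with the same support in time. Then
\[
\EE_{B_\omega}\Big(X_n+\sum_{l\neq0}e^{il\omega t}G_l\Big)=\sum_{l\ne0}e^{il\omega t}(i\dot G_l-B_\omega G_l)=\sum_{|l|\le2n+4}e^{il\omega t}\tilde F_l,
\]
with $\tilde F_l=\tilde F_lP=\OO(\gamma^{-n-1})$. Let $G_0$ solve $\EE_BG_0=-\tilde F_0$, $G_0(0)=0$. By \eqref{der}, $G_0=G_0P=\OO(\gamma^{-n-1})$. Adding $G_0$ cancels $\tilde F_0$ and creates the term $-(B_\omega-B)G_0$. This term has the required support and contains only the harmonics $\pm1,\pm2$. So $X_{n+1}=X_n+\sum_le^{il\omega t}G_l$ has the required properties.

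Let $Z_\omega$ be the analogue of $Z$ for $B_\omega$, and let $\Delta=Z_\omega(T)-Z(T)=(U_\omega-U)e^{iTA_-}$. Inequality \eqref{der} for $B_\omega$ with $m=0$ gives $\|Z_\omega(T)P-X_{28}(T)\|\le C\gamma^{-28}$. Near $T$, we have $\EE_B(X_{28}-ZP)=0$. Hence, by Lemma~\ref{l:block}(i),
\begin{equation}\label{fine}
\|\Delta P_J^-\|\le C\gamma^{-1},\qquad \|P_K^+\Delta P_J^-\|\le C(\gamma^{-1}K^{-8}+\gamma^{-28})\quad\text{for }K\ge DJ .
\end{equation}

\textit{Third step: summation.} We claim that
\begin{equation}\label{off}
\|P_K^+\Delta P_J^-\|\le CR^{-1}(J/K)^7\qquad\text{for all }K\ge DJ .
\end{equation}
If $M>2\sqrt{JK}$, then $2J\le M$ and $\gamma\ge R(K/J)^{1/4}$, so \eqref{off} follows from \eqref{fine}. If $M\le2\sqrt{JK}$, we use the bound $\|Z_\omega^{(7)}\|+\|Z^{(7)}\|\le C\omega^7$ given by \eqref{der}. By Lemma~\ref{l:block}(i), the left side of \eqref{off} is at most $C(\omega/K^2)^7=CR^{-14}(M/K)^{14}$, which again gives \eqref{off}.

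Duhamel's formula gives $\|\Delta\|\le\int(\|b_1\|_{L^\infty}+\|b_2\|_{L^\infty})$. We take $R=n$ and $\omega_n\ge n$ satisfying \eqref{dioph}. Then \eqref{off} and Lemma~\ref{l:block}(ii) give \eqref{opnorm} for $1\le s\le6$. For a fixed eigenvector $\ph$ of $A_-$, the sequence $\Delta\ph$ is therefore bounded in $H^6_{(W_+)}$, and it tends to $0$ in $L^2$ by \eqref{fine}. So it tends to $0$ in $H^5_{(W_+)}$. Density and the uniform bound give strong convergence.
\end{proof}

\section{Approximate controllability in Sobolev spaces}\label{s:app}

In this section and the next, $W$ is admissible, $\mu\in\BB$ and $\nu\in H^3((0,1),\R)$. We consider the auxiliary system
\begin{equation}\label{aux}
i\partial_t\psi=(A_W-v(t)\mu-v(t)^2\nu)\psi .
\end{equation}
The proof below is the resonant excitation method of \cite{Ch,BCCS}, combined with Lemma~\ref{l:block}.

\begin{proposition}\label{p:app}
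Let $s\in\{3,5\}$, $\eps>0$ and $\psi_0\in\Sph\cap H^s_{(W)}$. The states reached from $\psi_0$ with $T>0$, $v\in C_c^\infty(0,T)$ and $\|v\|_{L^\infty}<\eps$ are dense in $\Sph\cap H^s_{(W)}$.
\end{proposition}

\begin{proof}
Let $\RR$ be the closure of this set in $H^s_{(W)}$. By Lemma~\ref{l:block}(iii), it is invariant under the propagators of such controls. Since $t\mapsto e^{-itA}\psi$ is almost periodic in $H^s_{(W)}$, it is also invariant under $e^{itA}$ for all $t\in\R$.

Let $j\sim k$, $z\in\C$, and let $\chi\in C_c^\infty((0,1),\R)$ have integral $1$. Let $U_\eta$ be the propagator on $[0,1/\eta]$ for the control
\[
v_\eta(t)=2\eta\chi(\eta t)\,\Re\big(ze^{-i(\la_k-\la_j)t}\big).
\]
The function $y(\sigma)=e^{i\sigma A/\eta}\psi(\sigma/\eta)$ solves $y'=iG_\eta(\sigma)y$ on $[0,1]$, with $G_\eta$ uniformly bounded on $L^2$. Define $G\ph_j=z\mu_{jk}\ph_k$, $G\ph_k=\bar z\mu_{jk}\ph_j$, and $G\ph_p=0$ otherwise. We expand in the eigenbasis and use $j\sim k$ and dominated convergence. This shows that $\int_0^\sigma(G_\eta-\chi G)\to0$ strongly as $\eta\to0$, uniformly in $\sigma$; the term containing $\nu$ is $O(\eta)$. An integration by parts in Duhamel's formula then gives $e^{iA/\eta}U_\eta\to e^{iG}$ strongly in $L^2$.

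Each derivative of $v_\eta$ and of $v_\eta^2$ is bounded in $L^1$ as $\eta\to0$. By Lemma~\ref{l:block}(iii), $U_\eta$ is uniformly bounded on $H^s_{(W)}$ and $H^6_{(W)}$. So the convergence is strong in $H^s_{(W)}$, and $\RR$ is invariant under $e^{iG}$.

As $z$ varies, these operators generate the special unitary group of $\operatorname{span}(\ph_j,\ph_k)$. By Lemma~\ref{l:graph}, for large $N$ the edges in $\{1,\dots,N\}$ thus generate a group which is transitive on the $L^2$ spheres of $\operatorname{span}(\ph_1,\dots,\ph_N)$ and fixes the other modes. Let $\Pi_N$ be the projection on this span. For any $\psi_1\in\Sph\cap H^s_{(W)}$, we get
\[
\frac{\|\Pi_N\psi_0\|_{L^2}}{\|\Pi_N\psi_1\|_{L^2}}\,\Pi_N\psi_1+(\Id-\Pi_N)\psi_0\in\RR .
\]
Letting $N\to\infty$ gives $\psi_1\in\RR$.
\end{proof}

\section{Local exact controllability around a superposition}\label{s:loc}

Some coefficients $\mu_{j_0k}$ may vanish, so we do not linearize around an eigenstate. We fix $N\geq j_0$ as in Lemma~\ref{l:graph}, such that \eqref{coupl} holds for $k>N$, and we set
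\[
\xi(t)=N^{-1/2}\sum_{j\le N}e^{-i\la_jt}\ph_j .
\]
Note that $\xi(0)$ is real.

\begin{proposition}\label{p:loc}
Let $t_1<t_2$ and $\eps>0$. The end-point map $(\psi(t_1),v)\mapsto\psi(t_2)$ of \eqref{aux} is $C^1$ from $H^5_{(W)}\times H^1_0(t_1,t_2)$ to $H^5_{(W)}$. There is $\eta>0$ such that any $\psi(t_1)\in\Sph$ with $\|\psi(t_1)-\xi(t_1)\|_5<\eta$ is steered to $\xi(t_2)$ by some $v\in H^1_0((t_1,t_2),\R)$ with $\|v\|_{L^\infty}<\eps$.
\end{proposition}

\begin{proof}
The function $y=\partial_t\psi$ solves \eqref{aux} with the source $-(\dot v\mu+2v\dot v\nu)\psi$ and with $y(t_1)=-iA\psi(t_1)\in H^3_{(W)}$. By \eqref{smooth}, $\psi$ and $y$ belong to $C([t_1,t_2],H^3_{(W)})$ and depend smoothly on the data. Since $A\psi(t_2)=iy(t_2)$, the first assertion follows.

The differential in $v$ at $(\xi(t_1),0)$ is $e^{-it_2A}L$, where
\[
\lag Lv,\ph_k\rag=iN^{-1/2}\sum_{j\le N}\mu_{jk}\,\widehat v(\la_k-\la_j).
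\]
We show that $L$ maps onto $\mathcal T=\{\Psi\in H^5_{(W)}\,;\ \Re\lag\Psi,\xi(0)\rag=0\}$.

The set $\Lambda=\{\pm(\la_k-\la_j)\,;\ j\le N,\ k\ge1\}$ is uniformly separated and satisfies the last condition of (F2). Let $d$ be a function on $\Lambda$ with $d(-\omega)=\overline{d(\omega)}$ and $\sum(1+\omega^2)|d(\omega)|^2<\infty$. Then $d=\widehat v|_\Lambda$ for a real $v\in H^1_0(t_1,t_2)$. Indeed, take $\omega_*\notin\Lambda$ and $f\in L^2(t_1,t_2)$ with $\widehat f(\omega_*)=0$ and $\widehat f(\omega)=i(\omega_*-\omega)d(\omega)$ on $\Lambda$. Then $v(t)=\Re\int_{t_1}^te^{i\omega_*(s-t)}f(s)\md s$ is a solution.

Let $\Psi\in\mathcal T$, and attach a number $z_{jk}\in\C$ to each edge $j\sim k$ with $j<k\le N$. We prescribe
\[
d(\la_k-\la_{j_0})=-i\sqrt N\,\frac{\lag\Psi,\ph_k\rag}{\mu_{j_0k}}\quad(k>N),\qquad d(\la_k-\la_j)=-i\sqrt N\,\frac{z_{jk}}{\mu_{jk}},
\]
the conjugate values at the opposite frequencies, and $0$ elsewhere. This is consistent by non-resonance, and the summability follows from \eqref{coupl}. We obtain
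\[
Lv=\sum_{k>N}\lag\Psi,\ph_k\rag\ph_k+\sum_{j\sim k,\ j<k\le N}(z_{jk}\ph_k-\overline{z_{jk}}\ph_j).
\]
The graph is connected, so the vectors $\ph_k-\ph_j$ span the hyperplane of $\R^N$ orthogonal to $\xi(0)$. It also contains a triangle, so the vectors $i(\ph_k+\ph_j)$ span $i\R^N$. Hence $Lv=\Psi$ for suitable $z_{jk}$.

By the implicit function theorem, for $\psi(t_1)$ near $\xi(t_1)$ there is a small $v\in H^1_0$ such that $\psi(t_2)\in\R\,\xi(t_2)$. This state is close to $\xi(t_2)$ and has $L^2$ norm $1$, so it equals $\xi(t_2)$.
\end{proof}

\section{Exact regularization around an eigenstate}\label{s:reg}

We return to \eqref{sys}, and remove the high frequencies of an $H^3$ state by means of the term $u^2\mu_2$. To respect the sign constraint, we replace a signed control $v$ by $v+|v|$. We then cancel the effect of $|v|$ by repeating it at multiples of the revival time $2/\pi$.

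\begin{proposition}\label{p:reg}
Assume \Cb, and let $a\in\R$ be such that $W=V-a\mu_1-a^2\mu_2$ is admissible. Let $\ph=\ph_{j_0,W}$ be given by Lemma~\ref{l:graph} with $\mu=\mu_2$. There are $T,\eta>0$ with the following property. If $\|\psi_0-\ph\|_{H^3_{(W)}}<\eta$, there is $u\in L^4((0,T),\R)$ such that the solution of \eqref{sys} satisfies $\psi(T)\in H^s_{(W)}$ for all $s$.
\end{proposition}

\begin{proof}
Let $\mu=\mu_2$, $\sigma_k=\la_k-\la_{j_0}$ and $\theta=2/\pi$. By (F1) and admissibility, $e^{i\theta\sigma_k}$ converges to some $\zeta\ne1$. We choose $c_0=1$ and $c_1,\dots,c_q\ge0$ such that
\begin{equation}\label{cancel}
\sum_{p=0}^qc_p\zeta^p=0 .
\end{equation}
This is possible because either $\zeta$ is a root of unity or its powers are dense in the circle. We set $T=(q+1)\theta$.

Let $n_0\ge2$ be large. For $n\ge n_0$ and $0\le p\le q$, the intervals $I_{n,p}=p\theta+(\frac1{n+1},\frac1n)$ are disjoint subsets of $(0,T)$, of length $\tau_n=\frac1{n(n+1)}$. Let $K_n=\tau_n^{-2}$, let $Q_n$ be the projection on the modes $k>K_n$, and define
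\[
|z|_n=\|z\|_2+\inf\{\|y\|_3+K_n^{-1}\|\tilde y\|_4\,;\ z=y+\tilde y\}.
\]
These norms decrease with $n$, are invariant under $e^{itA}$, and satisfy
\begin{equation}\label{norms}
\|Q_nz\|_3\le|z|_n\le2\|z\|_3,\qquad\|z\|_3\le K_n|z|_n .
\end{equation}
We also write $|\cdot|_n$ for the associated operator norm. It is at most the maximum of the operator norms on $H^s_{(W)}$, $s=2,3,4$. Below, constants do not depend on $m$, $n$, $n_0$ or $\eta$.

\medskip
\textit{First step: one pulse.} Let $\rho\in L^2(I_{n,p})$ and $\kappa=\tau_n^{1/2}\|\rho\|_{L^2}$, so that $\|\rho\|_{L^1}\le\kappa$. For $y$ continuous with values in $H^3_{(W)}$, we claim that
\begin{equation}\label{tame}
\Big|\int\rho(t)e^{itA}\mu e^{-itA}y(t)\,\md t\Big|_m\le C\kappa\sup_t|y(t)|_m\qquad\text{for all }m\ge n .
\end{equation}
We may assume $\sup|y|_m=1$, and we use Lemma~\ref{l:dec}. The operators $\MM$ and $\MM'$ are bounded for $|\cdot|_m$, uniformly in $m$. The nonzero coefficients of each of the two other terms are $k^{-3}\widehat f(\la_k)$, for some $f$ with $|f|\le C|\rho|$. Since $|\widehat f|\le C\kappa$, such a term has norm at most $C\kappa$ in $H^2_{(W)}$. Its part with $k\le1/\tau_n$ has norm at most $C\tau_n^{-3/2}\kappa\le CK_m\kappa$ in $H^4_{(W)}$. For $k>1/\tau_n$, the spectral gaps exceed $4\pi/\tau_n$. So by (F2) the remaining part has norm at most $C\kappa$ in $H^3_{(W)}$. This proves \eqref{tame}.

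We multiply all propagators on $[0,T]$ by $e^{iTA}$ on the left. With this convention, let $\bar S(\rho)$ be the propagator of $A-\rho(t)\mu$, and let $L(\rho)=i\int\rho(t)e^{itA}\mu e^{-itA}\md t$. For small $\kappa$, the Dyson series and \eqref{tame} give
\begin{equation}\label{dyson}
|L(\rho)|_m\le C\kappa,\qquad|\bar S(\rho)-\Id-L(\rho)|_m\le C\kappa^2\qquad(m\ge n).
\end{equation}
Suppose now that $\rho=r^2/2$ with $r\in C_c^\infty(I_{n,p},\R)$. The pulse $u=a+r\cos\omega t$ produces in \eqref{sys} the potential
\[
W-\rho\mu_2-r(\mu_1+2a\mu_2)\cos\omega t-\rho\mu_2\cos2\omega t,
\]
and $\|r\|_{L^1}\le C\kappa^{1/2}$. Let $S$ be its propagator. Along the frequencies of Proposition~\ref{p:av}, $S$ converges strongly to $\bar S(\rho)$ in $H^3_{(W)}$. By \eqref{opnorm} and \eqref{dyson}, far enough in this sequence,
\begin{equation}\label{pulse}
|S-\Id|_m\le C\kappa^{1/2}\qquad\text{for all }m\ge n .
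\end{equation}

\textit{Second step: iteration.} Let $e_n=4^{n_0-n}\eta$. We construct controls $u_n$, equal to $a$ except for one pulse in each $I_{l,p}$ with $n_0\le l<n$. Each such pulse will have $\kappa\le Ce_l$ and will satisfy \eqref{pulse}. The vector $z_n=e^{iTA}\psi(T)$ associated with $u_n$ is the time-ordered product of their propagators applied to $\psi_0$. We require
\begin{equation}\label{ind}
\|Q_nz_n\|_3\le e_n .
\end{equation}
This holds for $u_{n_0}=a$, as soon as $K_{n_0}\ge j_0$.

Suppose $u_n$ is constructed. By (F2), \eqref{coupl} and \eqref{ind}, there is a real $v\in L^2(I_{n,0})$ such that
\[
i\mu_{j_0k}\widehat v(\sigma_k)=-\lag z_n,\ph_k\rag\quad(k>K_n),\qquad\tau_n^{1/2}\|v\|_{L^2}\le Ce_n .
\]
The functions $\rho_0=v+|v|$ and $\rho_p=c_p|v|(\cdot-p\theta)$, $1\le p\le q$, are nonnegative. For $k>K_n$,
\[
\Big\lag z_n+\sum_pL(\rho_p)\ph,\ \ph_k\Big\rag=i\mu_{j_0k}\,\widehat{|v|}(\sigma_k)\sum_pc_pe^{ip\theta\sigma_k}.
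\]
By \eqref{cancel}, the last sum tends to $0$ as $k\to\infty$. So for large $n_0$, (F2) and \eqref{coupl} give
\begin{equation}\label{lin}
\Big\|Q_n\Big(z_n+\sum_pL(\rho_p)\ph\Big)\Big\|_3<\frac{e_n}{12}.
\end{equation}
Approximating $\sqrt{2\rho_p}$ in $L^4$, we may assume that $\rho_p=r_p^2/2$ with $r_p\in C_c^\infty(I_{n,p},\R)$, while keeping \eqref{lin} and $\tau_n^{1/2}\|\rho_p\|_{L^2}\le Ce_n$.

We insert the factors $\bar S(\rho_p)$, one at a time, at their places in the product defining $z_n$. The resulting vector $\bar z$ satisfies
\[
\bar z-z_n=\sum_p\mathcal U_p\,(\bar S(\rho_p)-\Id)\,\mathcal U_p'\,\psi_0,
\]
where $\mathcal U_p,\mathcal U_p'$ are partial products. By \eqref{dyson}, \eqref{pulse} and $\sum_le_l^{1/2}=2\eta^{1/2}$, these are within $C\eta^{1/2}$ of $\Id$ for $|\cdot|_n$. Also $|\psi_0-\ph|_n\le2\eta$. Hence, if $\eta$ is small,
\[
\Big|\bar z-z_n-\sum_pL(\rho_p)\ph\Big|_n\le C\eta^{1/2}e_n\le\frac{e_n}{12}.
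\]
We define $u_{n+1}$ by adding to $u_n$ the terms $r_p\cos\omega_pt$. By the first step, the frequencies can be chosen so that \eqref{pulse} holds and $\|z_{n+1}-\bar z\|_3\le e_n/12$. With \eqref{norms} and \eqref{lin}, we get
\[
\|Q_{n+1}z_{n+1}\|_3\le e_n/4=e_{n+1},\qquad\|z_{n+1}-z_n\|_3\le CK_ne_n .
\]

\textit{Third step: passage to the limit.} The pulses have disjoint supports, and $\|u_{n+1}-u_n\|_{L^4}^4\le Ce_n^2/\tau_n$ is summable. So $u_n$ converges in $L^4$ to a control $u$. The sequence $z_n$ converges in $H^3_{(W)}$, and its limit is $z=e^{iTA}\psi(T)$, where $\psi$ is the solution associated with $u$. Moreover,
\[
\|Q_nz\|_3\le e_n+C\sum_{l\ge n}K_le_l=O(2^{-n}).
\]
Since $K_n=O(n^4)$, the vector $z$ belongs to every $H^s_{(W)}$.
\end{proof}

\section{Global exact controllability}\label{s:glob}

A \emph{relaxed control} is a pair $(a,r)$ of smooth real functions on a time interval, constant near its two ends. It defines the smooth path
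\[
W[a,r]=V-a\mu_1-(a^2+r^2/2)\mu_2 .
\]
When $r=0$, this is the potential of \eqref{sys} with $u=a$. Let $\vartheta$ be smooth and constant near the ends, and suppose that $g=r\cos\vartheta$ vanishes near the ends. Then
\begin{equation}\label{conv}
W[a+g\cos\omega t,\ r\sin\vartheta]=W[a,r]-g(\mu_1+2a\mu_2)\cos\omega t-\tfrac12g^2\mu_2\cos2\omega t .
\end{equation}
Let the initial state have regularity $s\in\{3,5\}$. By Proposition~\ref{p:av}, in which the origin of time plays no role, replacing $(a,r)$ by $(a+g\cos\omega t,r\sin\vartheta)$ with a suitable $\omega$ changes the final state arbitrarily little in the norm $\|\cdot\|_s$.

Assume \Ca\ and \Cc, let $\mu=\alpha_1\mu_1+\alpha_2\mu_2\in\BB$, and let $\delta>0$. By Lemma~\ref{l:adm}, there are constants $a_*,r_*\in(0,\delta/4)$ such that
\[
W_*=W[a_*,r_*]\qquad\text{and}\qquad W_\circ=W[a_*,0]
\]
are both admissible. There is $\eps>0$ such that, for $|v|<\eps$,
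\begin{equation}\label{chan}
W_*-v\mu=W[a,r],\qquad a=a_*+\alpha_1v,\quad r=\big(r_*^2+2(\alpha_2v+a_*^2-a^2)\big)^{1/2},
\end{equation}
with $|a|<\delta/3$ and $0<r<\delta/3$. Thus any $v\in C_c^\infty$ with $\|v\|_{L^\infty}<\eps$, used in \eqref{aux} with $W=W_*$ and $\nu=0$, is realized by a relaxed control.

\begin{proof}[Proof of Theorem~\ref{main2}]
\textit{First step: bounded moments.} Let $\xi$ be the trajectory of Section~\ref{s:loc} for $(W_*,\mu)$, and let $t_n=-1/n$ for $n\ge1$. Let $\eta_n\le1/n$ be given by Proposition~\ref{p:loc} on $[t_n,t_{n+1}]$, with $\nu=0$ and the above $\eps$. We construct a time $t_0<t_1$ and relaxed controls $(a_n,r_n)$ on $[t_0,t_n]$ such that:
\begin{itemize}
\item[(a)] $(a_n,r_n)$ equals $(0,0)$ near $t_0$ and $(a_*,r_*)$ near $t_n$;
\item[(b)] $0\le r_n\le\delta/3$, and $r_n=0$ on $[t_0,t_{n-1}]$;
\item[(c)] the solution $\psi_n$ with $\psi_n(t_0)=\psi_0$ satisfies $\|\psi_n(t_n)-\xi(t_n)\|_{H^5_{(W_*)}}<\eta_n$.
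\end{itemize}
For $n=1$, we pass smoothly and monotonically from $(0,0)$ to $(a_*,r_*)$. By Lemma~\ref{l:block}(iii), the state is then in $\Sph\cap H^5_{(W_*)}$. Proposition~\ref{p:app} and \eqref{chan} bring it within $\eta_1$ of $\xi(t_1)$. We choose $t_0$ so that this ends at time $t_1$.

Suppose $(a_n,r_n)$ is constructed. Proposition~\ref{p:loc} gives $v\in H^1_0(t_n,t_{n+1})$ steering $\psi_n(t_n)$ to $\xi(t_{n+1})$. We approximate $v$ in $H^1_0$ by a function of $C_c^\infty(t_n,t_{n+1})$, keeping $\|v\|_{L^\infty}<\eps$ and a final error less than $\eta_{n+1}$. Through \eqref{chan}, this extends $(a_n,r_n)$ to a relaxed control $(a,r)$ on $[t_0,t_{n+1}]$. Let $\vartheta$ be smooth with values in $[0,\pi/2]$, equal to $0$ on $[t_0,t_n]$ and to $\pi/2$ near $t_{n+1}$. We set
\[
(a_{n+1},r_{n+1})=(a+r\cos\vartheta\cos\omega t,\ r\sin\vartheta).
\]
Then (a) and (b) hold. By \eqref{conv}, so does (c) for a suitable $\omega$.

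The oscillation added at this stage is supported in $[t_{n-1},t_{n+1}]$ and has amplitude at most $\delta/3$. Each time thus receives at most two oscillations, so $|a_n|\le\delta$. Also $a_{n+1}=a_n$ on $[t_0,t_{n-1}]$. Let $u=\lim a_n$ on $[t_0,0)$, and let $\psi$ be the associated solution of \eqref{sys} starting from $\psi_0$ at time $t_0$. By (b), $\psi=\psi_n$ on $[t_0,t_{n-1}]$. Duhamel's formula then gives
\[
\|\psi(t_n)-\psi_n(t_n)\|_{L^2}\le C(t_n-t_{n-1})\longrightarrow0 .
\]
With (c), we obtain $\psi(0)=\xi(0)$. In the same way, $\overline{\psi_f}$ is steered to $\xi(0)$. Since $\xi(0)$ is real, the reversed control steers $\xi(0)$ to $\psi_f$.

\medskip
\textit{Second step: moments in $H^3$.} Now one of $\mu_1,\mu_2$ is in $\BB$. Excluding at most one more value of $a_*$, we have $\mu_1+2a_*\mu_2\in\BB$. For $u=a_*+v$, system \eqref{sys} is \eqref{aux} with
\begin{equation}\label{shift}
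W=W_\circ,\qquad\mu=\mu_1+2a_*\mu_2,\qquad\nu=\mu_2 .
\end{equation}
We raise $u$ smoothly from $0$ to $a_*$. We then apply Proposition~\ref{p:app}, and Proposition~\ref{p:loc} on $[-1,0]$, both with $\eps=\delta/2$. This steers $\psi_0$ to the real state $\xi(0)$ associated with \eqref{shift}. The control is in $H^1$, is bounded by $\delta$, starts at $0$ and ends at $a_*$. We do the same for $\overline{\psi_f}$ and reverse time. The concatenated control is in $H^1_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Theorem~\ref{main2} and time reversibility, it suffices to steer any $\psi_0\in\Sph\cap H^3_{(V)}$ into $H^5_{(V)}$ with an $L^4$ control. We take $\mu=\mu_2$ in \eqref{chan}. Let $\ph$ and $\eta$ be given by Proposition~\ref{p:reg} with $a=a_*$.

Fix a relaxed control going from $(0,0)$ to $(a_*,r_*)$, and another going from $(a_*,r_*)$ to $(a_*,0)$. Let $U_1$ and $U_2$ be their propagators. By Lemma~\ref{l:block}(iii), $U_1\psi_0$ and $U_2^{-1}\ph$ belong to $\Sph\cap H^3_{(W_*)}$. We join these two states approximately by Proposition~\ref{p:app} and \eqref{chan}. Concatenation gives a relaxed control whose final state is at distance less than $\eta$ from $\ph$ in $H^3_{(W_\circ)}$.

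The component $r$ of this relaxed control vanishes near both ends. So \eqref{conv} with $\vartheta=0$ gives a smooth control of \eqref{sys} with the same property. Proposition~\ref{p:reg} then leads to a state in $H^5_{(W_\circ)}$. Finally, we lower $u$ smoothly from $a_*$ to $0$. By Lemma~\ref{l:block}(iii), the resulting state is in $H^5_{(V)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
\textit{Sufficiency.} If $\mu_2\in\BB$, Theorem~\ref{main} applies. Otherwise $\mu_1\in\BB$ and $\mu_2\notin\BB$, and we use \eqref{aux} with \eqref{shift}. Now $\nu$ is bounded on $H^3_{(W)}$. With \eqref{smooth}, this shows that the end-point map on $[0,1]$ is $C^1$ from $H^3_{(W)}\times L^2(0,1)$ to $H^3_{(W)}$.

Compose this map with the projection on the modes $k>K$, for a large $K$. By \eqref{coupl} and (F2), its differential in $v$ at $(\ph_{j_0},0)$ is onto. By the implicit function theorem, every state near $\ph_{j_0}$ in $H^3_{(W)}$ is steered into $\operatorname{span}(\ph_1,\dots,\ph_K)$ by an $L^2$ control. Together with Proposition~\ref{p:app} and smooth transitions between $u=0$ and $u=a_*$, this steers any state of $\Sph\cap H^3_{(V)}$ into $H^5_{(V)}$. We conclude by Theorem~\ref{main2} and time reversibility.

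\medskip
\textit{Necessity.} We have seen that \Ca\ is necessary. If $\mu_1,\mu_2\notin\BB$, both are bounded on $H^3_{(V)}$, and the obstruction of Ball, Marsden and Slemrod \cite{BMS} applies (see \cite{BCC20} for $L^1$ coefficients). Indeed, fix $\psi_0$ and $R>0$. For $T\le R$ and $\|u\|_{L^2}\le R$, the $n$-th term of the Dyson series of $\psi(T)$ lies in the closed convex hull of a fixed compact subset of $H^3_{(V)}$, and its norm is at most $C_R^n\|\psi_0\|_3/n!$. So the corresponding final states form a relatively compact set. By Baire's theorem, countably many such sets cannot cover $\Sph\cap H^3_{(V)}$.
\end{proof}

\end{document}
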